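# A Short Proof of the Regret Bound for Projection-Free Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the projection-free bandit algorithm of Chen, Zhang and Karbasi has expected regret $O(nT^{4/5})$, where $n$ is the dimension and $T$ the horizon. The proof evaluates the basic follow-the-regularized-leader inequality at two points, the comparator and the last iterate, and then solves one quadratic inequality. It keeps the original algorithm, parameters and constants. The explicit bound is recovered except when the smoothing constant, the diameter and the horizon are all below explicit thresholds. In that case the rate still holds, but we show that the bound as originally stated can be false.

## 1 Introduction

In bandit convex optimization, a learner repeatedly picks a point of a convex set $\mathcal K\subseteq\mathbb R^n$ and is told only the value of the current convex loss at that point. Her aim is to do nearly as well as the best single point. Flaxman et al. (2005) showed that one such value gives a usable gradient estimate. Their method projects onto $\mathcal K$ in every round, which for many sets costs far more than minimizing a linear function.

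Chen, Zhang and Karbasi (2019) replaced the projection by one linear minimization and obtained regret $O(nT^{4/5})$. In each round their algorithm takes a single Frank–Wolfe step on a regularized sum of estimated losses. The exact minimizer of that sum, called the *leader*, is well known to have small regret. The difficulty is to show that the iterate stays near the leader while the leader moves.

In this paper, we show that the inequality bounding the leader's regret also bounds its distance to the iterate. Table 1 compares this approach with earlier ones.

| Analysis | Feedback | Control of the distance to the leader |
|---|---|---|
| Hazan (2016) | gradients | induction on the optimality gap |
| Chen et al. (2019) | bandit | the same induction, with two auxiliary inequalities |
| Weibel et al. (2026a) | gradients | a potential designed by semidefinite programming |
| **This paper** | bandit | a second use of the leader's regret inequality |

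*Table 1: Analyses of online Frank–Wolfe with one linear minimization per round.*

### Our Contributions

**A short, self-contained proof.** The original proof bounds the optimality gap in every round. This leads to a nonlinear recursion, which is solved by induction with the help of two lemmas on fractional powers. The simplest related analysis we know is that of Weibel et al. (2026a), for exact gradients and a different tuning. It rests on a one-step inequality for a weighted potential, which couples two consecutive leaders and is verified by a sum-of-squares computation. Our proof has no recursion to solve, no weights to choose, and no estimate of how far the leader moves.

**The range of validity.** Chen et al. state their bound for every smoothing constant $c>0$, but their argument needs $c\ge1$. We prove the bound for all horizons when $c\ge1/(2n)$, and for all $c>0$ once the horizon passes an explicit threshold. A counterexample shows that some such condition is necessary.

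**Techniques.** The regret depends only on the *sum* of the distances to the leader. Up to a small error, each Frank–Wolfe step lowers the objective in proportion to the squared distance. The total decrease is limited, because the last iterate cannot do better than the last leader. This bounds the sum of the squared distances by an affine function of the sum of the distances, which is enough.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean. The unit ball and unit sphere of $\mathbb R^n$ are $B^n$ and $S^n$, and $v\sim B^n$, $u\sim S^n$ denote uniform samples. Sums without limits run over $t=1,\dots,T$.

### 2.2 Bandit Convex Optimization

The decision set $\mathcal K$ is compact and convex, has diameter $D$, and satisfies $rB^n\subseteq\mathcal K\subseteq RB^n$. The losses $f_1,\dots,f_T$ are convex and differentiable, with $|f_t|\le M$ and $\|\nabla f_t\|\le G$ on $\mathcal K$. As in the original analysis, they are arbitrary but fixed before play begins. In round $t$ the learner plays $y_t$ and sees $f_t(y_t)$. Her regret is
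$$\mathcal R_T=\sum f_t(y_t)-\min_{x\in\mathcal K}\sum f_t(x).$$

### 2.3 Smoothing

We need two properties of the one-point estimator. Both go back to Flaxman et al. (2005).

**Lemma 1.** *Let $f$ be one of the losses, and suppose that $\mathcal K$ contains the balls of radius $\delta$ around $x$ and $z$. For $u\sim S^n$, put $y=x+\delta u$ and $g=\frac n\delta f(y)u$. Then*
$$\|\mathbb E g\|\le G\qquad\text{and}\qquad f(y)-f(z)\le(\mathbb Eg)^\top(x-z)+3\delta G.$$

*Proof.* A ball of radius $\delta$ has surface-to-volume ratio $n/\delta$, so the divergence theorem gives $\mathbb Eg=\mathbb E_{v\sim B^n}\nabla f(x+\delta v)$. This proves the first claim. For every $v\in B^n$, the gradient bound and convexity give
$$f(y)-f(z)-3\delta G\le f(x+\delta v)-f(z+\delta v)\le\nabla f(x+\delta v)^\top(x-z).$$
Averaging over $v$ proves the second. ∎

## 3 Algorithm and Main Results

The algorithm works in the shrunken set $\mathcal K'=(1-\alpha)\mathcal K$, with the objectives
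$$F_t(x)=\eta\sum_{\tau=1}^{t-1}g_\tau^\top x+\|x-x_1\|^2 .$$

> **Algorithm 1** (Chen et al., 2019). Start at any $x_1\in\mathcal K'$. For $t=1,\dots,T$:
>
> 1. Draw a fresh $u_t\sim S^n$ and play $y_t=x_t+\delta u_t$.
> 2. Set $g_t=\frac n\delta f_t(y_t)u_t$.
> 3. Find $v_t\in\arg\min_{v\in\mathcal K'}\nabla F_t(x_t)^\top v$, breaking ties by any fixed rule.
> 4. Set $x_{t+1}=x_t+\sigma_t(v_t-x_t)$.

For a constant $c>0$, the parameters of Chen et al. are
$$\eta=\frac{D}{\sqrt2\,nM}T^{-4/5},\qquad\sigma_t=t^{-2/5},\qquad\delta=cT^{-1/5},\qquad\alpha=\frac\delta r<1,\tag{1}$$
and the bound in their main theorem is
$$\mathcal B_T=\frac{\sqrt2\,nMD}{c^2}T^{3/5}+\Big(\sqrt2\,nMD+\frac{5\sqrt2}{4}DG+3cG+\frac{cRG}{r}\Big)T^{4/5}.$$

**Theorem 1 (Proof in Section 4).** *For any $c>0$, Algorithm 1 with the parameters (1) plays only points of $\mathcal K$, and*
$$\mathbb E\mathcal R_T\le\begin{cases}\mathcal B_T&\text{if }T\ge\big(G/(nM)\big)^5,\\[2pt] (2G/n)\,T^{4/5}&\text{otherwise.}\end{cases}$$
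*In particular, if $c\ge1/(2n)$ or $D\ge2/n$, then $\mathbb E\mathcal R_T\le\mathcal B_T$ for every horizon $T$.*

The last sentence follows because $R\ge r$, so either condition gives $(2G/n)T^{4/5}\le\mathcal B_T$.

Thus the rate $O(nT^{4/5})$ holds without restriction. The explicit bound $\mathcal B_T$ holds unless $c<1/(2n)$, $D<2/n$ and $T<(G/(nM))^5$ all occur together. This exception cannot simply be dropped.

**Proposition 2 (Proof in Appendix A).** *There are an instance with $n=1$, a horizon $T$ and a value $c>0$, satisfying the assumptions of Section 2.2 and (1), for which $\mathbb E\mathcal R_T>\mathcal B_T$.*

The original proof (arXiv version) misses this case because it uses the identity $\eta nM/(\delta D)=T^{-3/5}/\sqrt2$, which omits a factor $1/c$. Proposition 2 plays no part in the proof of Theorem 1.

## 4 Proof of Theorem 1

Each $x_t$ is a convex combination of points of $\mathcal K'$. Since $\mathcal K'+\delta B^n\subseteq(1-\alpha)\mathcal K+\alpha\mathcal K=\mathcal K$, every $y_t$ is feasible, and Lemma 1 applies to any two points of $\mathcal K'$.

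If $G>nMT^{1/5}$, then $\mathcal R_T\le2MT\le(2G/n)T^{4/5}$. We may therefore assume $G\le nMT^{1/5}$, that is,
$$\eta G\le DT^{-3/5}/\sqrt2.\tag{2}$$

Define
$$x_t^*=\arg\min_{x\in\mathcal K'}F_t(x),\qquad e_t=\|x_t-x_t^*\|,\qquad\Delta=\sum\mathbb Ee_t,\qquad V=\frac{\eta T}{4}\Big(\frac{nM}{\delta}\Big)^2.$$
The points $x_t$, $x_t^*$ and $x_{t+1}$ depend only on $u_1,\dots,u_{t-1}$, because $F_t$ does not involve $g_t$. We always apply Lemma 1 conditionally on these variables. The quadratic $F_t$ has Hessian $2I$, and its minimizer satisfies
$$\nabla F_t(x_t^*)^\top(x-x_t^*)\ge0\qquad\text{for all }x\in\mathcal K'.\tag{3}$$

**The leader's inequality.** For $x\in\mathcal K'$, using (3) and then completing the square,
$$F_{t+1}(x)\ge F_t(x_t^*)+\|x-x_t^*\|^2+\eta g_t^\top x\ge F_t(x_t^*)+\eta g_t^\top x_t^*-\frac{\eta^2}{4}\|g_t\|^2.$$
Take $x=x_{t+1}^*$ and sum over $t$. Since $F_1(x_1^*)=0$ and $\|g_t\|\le nM/\delta$, we obtain
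$$\eta\sum g_t^\top x_t^*\le F_{T+1}(x)+\eta V\qquad\text{for all }x\in\mathcal K'.\tag{4}$$

**Evaluating (4) at the comparator.** Let $x^\circ$ minimize $\sum f_t$ over $\mathcal K$, and put $z=(1-\alpha)x^\circ$. Then $f_t(z)\le f_t(x^\circ)+\alpha RG$, and (4) gives $\sum g_t^\top(x_t^*-z)\le D^2/\eta+V$. Using both parts of Lemma 1,
$$\begin{aligned}\mathbb E\mathcal R_T&\le(3\delta+\alpha R)GT+\mathbb E\sum g_t^\top(x_t^*-z)+\mathbb E\sum g_t^\top(x_t-x_t^*)\\&\le(3\delta+\alpha R)GT+D^2/\eta+V+G\Delta.\end{aligned}\tag{5}$$

**Evaluating (4) at the last iterate.** By the choice of $v_t$ and by (3),
$$\nabla F_t(x_t)^\top(v_t-x_t)\le\nabla F_t(x_t)^\top(x_t^*-x_t)=\nabla F_t(x_t^*)^\top(x_t^*-x_t)-2e_t^2\le-2e_t^2.$$
Expanding $F_t$ around $x_t$ therefore gives
$$F_{t+1}(x_{t+1})\le F_t(x_t)-2\sigma_te_t^2+\sigma_t^2D^2+\eta g_t^\top x_{t+1}.$$
Sum over $t$, starting from $F_1(x_1)=0$, and substitute the result into (4) with $x=x_{T+1}$:
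$$2\sum\sigma_te_t^2\le D^2\sum\sigma_t^2+\eta\sum g_t^\top(x_{t+1}-x_t^*)+\eta V.\tag{6}$$

**Solving for $\Delta$.** Take expectations in (6). On the left, use $\sigma_t\ge T^{-2/5}$ and Cauchy–Schwarz. On the right, use Lemma 1 and $\|x_{t+1}-x_t^*\|\le e_t+\sigma_tD$. This gives
$$2T^{-7/5}\Delta^2\le D^2\sum\sigma_t^2+\eta GD\sum\sigma_t+\eta G\Delta+\eta V.$$
Comparison with integrals gives $\sum\sigma_t^2\le5T^{1/5}-4$ and $\sum\sigma_t\le\frac53T^{3/5}$. By (2), the first two terms on the right therefore total at most $5D^2T^{1/5}$.

Write $\Delta=sDT^{4/5}/\sqrt2$ with $s\ge0$. Dividing by $D^2T^{1/5}$ and using (2),
$$\Big(s-\frac52\Big)(s+2)=s^2-\frac s2-5\le\frac{\eta V}{D^2T^{1/5}}.$$
Hence $s\le\frac52+\eta V/(2D^2T^{1/5})$, and a last use of (2) yields
$$G\Delta\le\frac{5\sqrt2}{4}DGT^{4/5}+\frac V4.$$
Substituting this and the parameters (1) into (5),
$$\mathbb E\mathcal R_T\le\frac54V+\Big(\sqrt2\,nMD+\frac{5\sqrt2}{4}DG+3cG+\frac{cRG}{r}\Big)T^{4/5}.$$
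The first term of $\mathcal B_T$ equals $8V$, so $\mathbb E\mathcal R_T\le\mathcal B_T$. ∎

## 5 Further Related Work

The conditional gradient method is due to Frank and Wolfe (1956), and its online version to Hazan and Kale (2012). The comparison of the iterate with the regularized leader, as in (5), is the framework of Hazan (2016) and Chen et al. (2019). Inequality (4) and its proof are standard; see Shalev-Shwartz (2012) and Orabona (2019).

Summing a Frank–Wolfe descent inequality over time is also a familiar device. It appears in the nonconvex analysis of Lacoste-Julien (2016) and in the dynamic regret bounds of Wan et al. (2023). The closest earlier work is Weibel et al. (2026a), which already avoids a round-by-round bound on the gap. Their candidate potentials include a multiple of the gap $F_t(x_t)-F_t(x_t^*)$, to which their numerical optimization assigns weight zero. In their language, (6) telescopes exactly this gap. What we add is the observation that (6) follows at once from (4) and bounds $\Delta$ by itself, even with one-point gradient estimates.

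Garber and Kretzu (2020) obtained the better rate $O(T^{3/4})$ with a different bandit algorithm, which groups rounds into blocks and runs an inner Frank–Wolfe loop. Their analysis also exploits the fact that the estimator's mean has norm at most $G$, although the estimator itself may be much larger. Lower bounds for online learning with a linear minimization oracle were proved by Aggarwal (2026), Sinha (2026) and Weibel et al. (2026b).

## 6 Conclusion

We proved the $O(nT^{4/5})$ regret bound of Chen, Zhang and Karbasi by using one inequality twice. At the comparator, it reduces the regret to the total distance between the iterates and the leaders. At the last iterate, it bounds that distance. The argument gives the original constants outside one explicit parameter range, in which they can fail.

## Appendix A: Proof of Proposition 2

We use an interval so short that the leader can cross it in a bounded number of rounds, while the iterate needs about $T^{2/5}$ rounds.

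**Parameters.** Let $N$ be a large even integer, $T=N^5$ and $H=N^2$. Asymptotic notation refers to $N\to\infty$. Set
$$n=G=1,\qquad\eta=T^{-4/5}/\sqrt2,\qquad r=R=10^9\eta,\qquad\mathcal K=[-r,r],\qquad D=M=2r,$$
and take $x_1=0$ and $c=10^{-3}rT^{1/5}$. These choices satisfy (1) with $\alpha=10^{-3}$, so $\mathcal K'=[-\rho,\rho]$ with $\rho=0.999\,r$. Moreover,
$$\mathcal B_T=\frac{2\eta M^2T}{\delta^2}+\frac{D^2}{\eta}+\frac{5\sqrt2}{4}DT^{4/5}+4\delta T=(0.012+o(1))\,rT.$$

**Losses.** Put $s_t=0$ for $t\le T/2$. Divide the remaining rounds into $T/(4H)$ blocks of length $2H$, and give the blocks alternating signs $\varepsilon=\pm1$. In a block of sign $\varepsilon$, put $s_t=\varepsilon$ in the first $H$ rounds and $s_t=-\varepsilon$ in the last $H$.

Let $\xi_t$ be the deterministic iterates produced by steps 3 and 4 of Algorithm 1 when $g_t=s_t$, and define $f_t(x)=s_t(x-\xi_t)$. These losses are fixed in advance and obey the bounds $M$ and $G$. If $x_t=\xi_t$, then $g_t=s_tu_t^2=s_t$. Hence $x_t=\xi_t$ in every round. Since $\mathbb Ef_t(y_t)=0$ and $\sum s_t=0$,
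$$\mathbb E\mathcal R_T=\sum s_tx_t.\tag{7}$$

**One block.** Consider a block of sign $\varepsilon$ starting at round $b$, and put $a_j=1+\varepsilon x_{b+j}/\rho\in[0,2]$ for $0\le j\le2H$. For $j<2H$,
$$a_{j+1}=(1-\sigma_{b+j})a_j+\sigma_{b+j}(1+\varepsilon v_{b+j}/\rho),\qquad\frac1H\le\sigma_{b+j}\le\frac2H.$$
The derivative $F_{b+j}'(x_{b+j})=\eta\varepsilon\min\{j,2H-j\}+2x_{b+j}$ has sign $\varepsilon$ whenever $\min\{j,2H-j\}>2\cdot10^9$. So $v_{b+j}=-\varepsilon\rho$ for all but $O(1)$ values of $j$. Uniformly in $j$ and in the block, it follows that
$$a_j=a_0P_j+O(1/H),\qquad P_j=\prod_{i=0}^{j-1}(1-\sigma_{b+i}).$$
For $j\le H$ we have $P_j\ge e^{-2}-o(1)$ and $P_{j+H}\le e^{-1}P_j$. In particular, $a_{2H}\le2e^{-2}+o(1)\le1$. The next block has the opposite sign, so its initial value is $2-a_{2H}\ge1$.

Every block after the first thus has $a_0\ge1$, and its contribution to (7) is
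$$\rho\sum_{j=0}^{H-1}(a_j-a_{j+H})\ge\big(e^{-2}-e^{-3}-o(1)\big)\rho H.$$

**All blocks.** The first block contributes at least $-2\rho H=-o(rT)$. Since $e^{-2}-e^{-3}>0.085$, summing over the blocks gives
$$\mathbb E\mathcal R_T\ge\big(0.085-o(1)\big)\frac{\rho T}{4}>0.02\,rT>\mathcal B_T$$
for all sufficiently large $N$. ∎
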